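# Non-Clairvoyant Nested Sets Scheduling: How Deep Can Fairness Go?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The setflowtime of Robert and Schabanel is a sum of maxima of completion times. We ask what non-clairvoyance costs when sums and maxima are nested further. All jobs arrive at time $0$ and go through unknown phases with non-decreasing sublinear speed-up functions. The objective is a known formula with $n$ leaves and $d$ levels of maxima.

If the leaves are unweighted, a maximum-entropy extension of EQUI is $O(\ln^2 n/\ln\ln n)$-competitive whatever the depth. The same holds for every monotone norm that gives all the unit coordinate vectors the same value. No deterministic algorithm has a ratio of smaller order, already for $d=3$.

If the leaves carry arbitrary weights, the losses of the levels multiply. For $1\le d\le\ln n$, the optimal ratio for the worst formula is $\big(\Theta(\frac{\ln n}{d})\big)^d$. This is $\Theta(\ln^d n)$ for fixed $d$, and it reaches $\Omega(n^{1/14})$ at logarithmic depth. Here the upper bound is deterministic, and the lower bound holds for randomized algorithms on a single machine with fully parallel jobs.

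## 1 Introduction

A non-clairvoyant scheduler learns nothing about a job until the job ends. When all jobs are present from the start, this handicap is usually mild. On one machine, round robin is $2$-competitive for the sum of the completion times [11], and it has a constant ratio for all their $\ell_p$ norms [10]. In the model of [4, 3], jobs go through phases with hidden degrees of parallelism. There the policy EQUI, which shares the processors equally, is $(2+\sqrt3)$-competitive for the sum [4]. Robert and Schabanel [13] grouped the jobs into sets and studied the *setflowtime*, the sum over the sets of their last completion times. They proved that sharing equally among the sets, and then within each set, achieves the optimal order $\ln g/\ln\ln g$, where $g$ is the size of the largest set. Sun, Hsu and Cao [14] treated this objective with feedback from the jobs. Lindermayr, Liu and Megow [9] obtained the tight order $\ln g$ for weighted and overlapping sets under polytope constraints.

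In these works a maximum is applied only once, and directly to jobs. But sets come in sets. A cluster that serves several departments may want to minimize the worst setflowtime of a department, which is a maximum of sums of maxima. Its owner may add these values over institutions, and so on. *Is the logarithmic loss of [13] paid once, or once per level?* We have not found this question in the literature.

The answer depends on the weights. Without weights, the deterministic ratio reaches $\Theta(\ln^2 n/\ln\ln n)$ by the third level, and its order then stops growing (Theorem 1). The algorithm is defined for every monotone norm, and it coincides with EQUI on symmetric ones. With weights, every level is paid for (Theorem 2). In particular, some read-once formulas of sums and maxima force a polynomial ratio on one preemptive machine, with no release dates and no precedence constraints.

Three limits should be noted. The lower bound of Theorem 1 covers deterministic algorithms only. The bounds of Theorem 2 differ by a constant factor per level, so they do not give the exact exponent of $n$ at unbounded depth. Finally, $n$ counts all the leaves, so the bounds of [13] remain sharper for the setflowtime itself.

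Several ingredients come from earlier work. Replacing maxima by $\ell_p$ norms and following the gradient is standard in online optimization. Kesselheim, Molinaro and Singla develop this method for general and composed norms in load balancing, covering and bandit problems [7, 8]. Processor shares driven by the derivative of the objective appear in [5], and the requests of Section 5.2 are modelled on broadcast scheduling [6]. The entropy inequality of Section 4.2 is Csiszár's [2]. One level of our lower bounds is an elimination game of the kind used in [1, 13]. The idea of iterating it was suggested by Qiu's theorem that the UMD constants of iterated $L_p(L_q)$ spaces grow exponentially with the depth [12].

Section 2 gives the model and the theorems. Section 3 isolates the one property of speed-up functions that we need. Sections 4 and 5 treat the unweighted and the weighted case.

## 2 Non-clairvoyant Nested Sets Scheduling

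**The problem.** At most $n$ jobs arrive at time $0$. After rescaling, there is one divisible processor. A *schedule* gives job $j$ a piecewise continuous amount $x_j(t)\ge0$, with $\sum_jx_j(t)\le1$. It is *valid* if all its completion times $C_j$ are finite.

A *hierarchy* is a rooted tree whose internal nodes are *sum nodes* or *max nodes*. Each leaf carries a job $j$ and a weight $w>0$, and has value $wC_j$. An internal node takes the sum or the maximum of the values of its children. The goal is to minimize the value $F(C)$ of the root.

The number of *levels* is the largest number of max nodes on a path from the root to a leaf. The hierarchy is *unweighted* if all weights equal $1$. Every job appears on at least one leaf. Our upper bounds allow it to appear on several, and our lower bounds use each job once.

A norm $f$ is *monotone* if $0\le y\le y'$ implies $f(y)\le f(y')$. For a set $U$ of jobs, $f(U)$ denotes the norm of its indicator vector $\mathbf 1_U$. The *spread* of $f$ is
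$$\Lambda=f(\text{all jobs})\big/\min_j f(\{j\}).$$
Every hierarchy defines a monotone norm. We have $\Lambda\le n$ for an unweighted hierarchy with at most $n$ leaves, and also for any monotone norm in which all the $f(\{j\})$ are equal.

**Speed-up functions.** As in [4, 13], a job is a finite nonempty sequence of phases. A phase has a positive amount of work, and it progresses at rate $\Gamma(\rho)$ when it receives $\rho$ processors. The function $\Gamma$ is non-decreasing, and it is *sublinear*: $\Gamma(\rho)/\rho$ is non-increasing. The phase is *sequential* if $\Gamma\equiv1$, and *fully parallel* if $\Gamma(\rho)=\rho$.

We exclude $\Gamma\equiv0$, so $\Gamma(\rho)>0$ for all $\rho>0$. Hence a schedule that always gives the whole processor to unfinished jobs is valid.

**Non-clairvoyant scheduling.** The scheduler knows the objective and observes only the completions. It is *$c$-competitive* if on every instance its cost is at most $c$ times that of every valid schedule. For a randomized scheduler, the instance is fixed in advance and the expected cost is used. Throughout, $O_j$ denotes the completion time of job $j$ in a valid *reference schedule*, and $|X|$ is the measure of a set of times $X$.

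Theorem 1 follows from Propositions 6 and 7, and Theorem 2 from Propositions 11 and 12.

**Theorem 1 (Unweighted hierarchies).** *For every monotone norm of spread $\Lambda$, the deterministic algorithm ENT is $O\big((1+\ln\Lambda)\frac{\ln n}{\ln\ln n}\big)$-competitive. It is thus $O\big(\frac{\ln^2n}{\ln\ln n}\big)$-competitive for all unweighted hierarchies with at most $n$ leaves. For some such hierarchies with three levels, every deterministic non-clairvoyant algorithm has ratio $\Omega\big(\frac{\ln^2n}{\ln\ln n}\big)$, even if it is given $\lceil\ln n\rceil$ processors against one.*

**Theorem 2 (Main result).** *There is an absolute constant $c$ such that the following hold for all $n\ge2$ and $d\ge1$.*

1. *The deterministic algorithm GRAD is $\big(c\,(1+\frac{\ln n}d)\big)^d$-competitive for every weighted hierarchy with at most $n$ leaves and at most $d$ levels.*
2. *For some such hierarchy, every randomized non-clairvoyant algorithm has ratio at least $\frac13\big(\frac{\ln n}{12d}\big)^d$.*
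3. *For some weighted hierarchy with at most $n$ leaves and $O(\ln n)$ levels, every randomized non-clairvoyant algorithm has ratio at least $n^{1/14}/9$.*

*Both lower bounds use only fully parallel jobs.*

## 3 Every schedule splits into sequential and parallel time

The next lemma is a form of the reduction in [3] and [13, Section 3]. We include the short argument.

**Lemma 3.** *Given a valid schedule and a reference schedule, there are sets $E_j\subseteq[0,C_j)$ such that*

*(a) $|E_j|\le O_j$ for every job $j$;*

*(b) for every $\tau\ge0$, $\displaystyle\sum_{j:\,O_j\le\tau}\int_{[0,C_j)\setminus E_j}x_j(t)\,dt\le\tau$.*

**Proof.** Consider an element $dw$ of the work of $j$, with speed-up function $\Gamma$. Suppose that the schedule executes it with $\rho$ processors and the reference schedule with $\rho^*$. Let $E_j$ be the set of times at which $j$ progresses and $\rho\ge\rho^*$.

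If $\rho\ge\rho^*$, then $dw/\Gamma(\rho)\le dw/\Gamma(\rho^*)$. Integrating gives (a).

If $\rho<\rho^*$, then $\rho\,dw/\Gamma(\rho)\le\rho^*dw/\Gamma(\rho^*)$. Moreover $x_j=0$ whenever $j$ does not progress. So the integral of $x_j$ outside $E_j$ is at most the processor time that the reference schedule gives to $j$. The jobs with $O_j\le\tau$ receive all of that time during $[0,\tau]$, which gives (b). ∎

## 4 The unweighted case

### 4.1 ENT Algorithm

The obvious extension of the algorithm of [13] lets each node divide its share equally among its unfinished children. This can fail as soon as a sum lies below a maximum.

**Example 1.** Let $n=2k$ and $F(C)=\max(C_1+\dots+C_k,\ C_{k+1},\dots,C_{2k})$. The first $k$ jobs are fully parallel with work $1/k$. The others are sequential with work $k$.

Sharing the processor among the first $k$ jobs gives cost $k$. Equal division at every node gives the sum node only $1/(k+1)$ processors until time $k$. None of its jobs is complete by then, so the cost exceeds $k^2$.

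**Fact 4.** *Equal division at every node has ratio at least $n/2$ on some unweighted hierarchies with one level.*

We therefore let the objective decide which allocations are acceptable, and take the most even of them. Let $f$ be a monotone norm and $U$ a nonempty set of jobs. For $0<\lambda\le f(U)$, let $Q(U,\lambda)$ be the set of probability vectors $x$ supported on $U$ such that
$$\lambda\langle x,y\rangle\le f(y)\qquad\text{for all }y\ge0. \tag{1}$$
This set is compact and convex, and it shrinks when $U$ shrinks.

It is also nonempty. Take a subgradient $g$ of $f$ at $\mathbf 1_U$, so that $\langle g,\cdot\rangle\le f$ and $\langle g,\mathbf 1_U\rangle=f(U)$. Set to zero its negative entries and its entries outside $U$. By monotonicity we still have $\langle g,y\rangle\le f(y)$ for $y\ge0$, and the entries now sum to at least $f(U)\ge\lambda$. Normalizing $g$ gives a point of $Q(U,\lambda)$.

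Let $U(t)$ be the set of unfinished jobs. Let $\lambda(t)$ be the number of the form $2^{-k}f(U(0))$, with $k$ an integer, such that $\lambda(t)\le f(U(t))<2\lambda(t)$. At time $t$, **ENT uses the vector of $Q(U(t),\lambda(t))$ that maximizes the entropy** $H(x)=-\sum_jx_j\ln x_j$.

If $f$ is symmetric, then $Q(U,\lambda)$ contains the uniform vector on $U$, and ENT is EQUI. For the setflowtime of disjoint sets, (1) says that no set receives more than $1/\lambda$. Without the rounding of $\lambda$, ENT would then be exactly the algorithm EQUI∘EQUI of [13].

### 4.2 Analysis of ENT for monotone norms

A *stage* is a maximal time interval on which $\lambda(t)$ is constant. Let $\nu$ be the least integer with $\nu^\nu>n^2$, so that $\nu=(2+o(1))\frac{\ln n}{\ln\ln n}$.

**Lemma 5.** *A stage with parameter $\lambda$ and duration $T$ satisfies $\lambda T\le64\,\nu f(O)$.*

**Proof.** Suppose that $\lambda T>64\nu f(O)$. Cut the stage into consecutive half-open intervals $I_1,\dots,I_\nu$ of length $T/\nu$. Let $y^0$ be the first allocation of the stage, and $y^k$ the last allocation used in $I_k$. The entropy does not increase during a stage. Hence the numbers $\delta_k=H(y^{k-1})-H(y^k)$ are nonnegative, and their sum is at most $\ln n$.

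Fix $t\in I_k$ and write $x=x(t)$. Since $y^k\in Q(U(t),\lambda)$, the derivative of $H$ at $x$ in the direction $y^k-x$ is nonpositive. That is, $-\sum_jy_j^k\ln x_j\le H(x)$, and so
$$\sum_jy_j^k\ln\frac{y_j^k}{x_j}\le H(x)-H(y^k)\le\delta_k .$$
For a set $P$ of jobs, write $x[P]=\sum_{j\in P}x_j$. By the log-sum inequality, the left-hand side is at least $y^k[P]\ln(1/x[P])-\ln2$. Therefore
$$y^k[P]\ge\tfrac12\quad\Longrightarrow\quad x(t)[P]\ge\tfrac14e^{-2\delta_k}. \tag{2}$$

Set $\tau=T/(8\nu)$ and $P(t)=\{j\in U(t):O_j\le\tau,\ t\notin E_j\}$. By (1), the jobs with $O_j>\tau$ have $y^k$-mass at most $f(O)/(\lambda\tau)<1/8$. By Lemma 3(a), any other job $j$ has $|E_j|\le|I_k|/8$. The jobs in the support of $y^k$ are unfinished throughout $I_k$. So the average of $1-y^k[P(t)]$ over $I_k$ is at most $1/4$, and $y^k[P(t)]\ge1/2$ on at least half of $I_k$.

Lemma 3(b), (2) and the convexity of the exponential now give
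$$\frac T{8\nu}\ \ge\ \int x(t)[P(t)]\,dt\ \ge\ \frac T{8\nu}\sum_{k=1}^\nu e^{-2\delta_k}\ \ge\ \frac T8\,n^{-2/\nu}.$$
Thus $\nu^\nu\le n^2$, a contradiction. ∎

**Proposition 6.** *ENT is $128\,\nu\,(2+\log_2\Lambda)$-competitive.*

**Proof.** Since $C=\int_0^\infty\mathbf 1_{U(t)}\,dt$, we have $f(C)\le\int_0^\infty f(U(t))\,dt$. There are at most $2+\log_2\Lambda$ stages. Each contributes at most $2\lambda T\le128\nu f(O)$ to this integral. ∎

### 4.3 ENT is asymptotically optimal among deterministic algorithms

The lower bounds of both theorems use the same formula. Write $[K]=\{1,\dots,K\}$. The *skeleton* with parameters $d,\ell,K$ is
$$\max_{a_1\in[K]^\ell}\ \sum_{i_1=1}^\ell\ \cdots\ \max_{a_d\in[K]^\ell}\ \sum_{i_d=1}^\ell\ \operatorname{leaf}(a_1,i_1,\dots,a_d,i_d).$$
It has $(\ell K^\ell)^d$ leaves. Let $M=\ell^d$. The *epoch* $h\in[M]$ of a leaf is the lexicographic rank of $(i_1,\dots,i_d)$. If the value of each leaf depends only on its epoch, the skeleton returns the sum of these $M$ values.

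For each $k\in[d]$ and each prefix $(i_1,\dots,i_{k-1})$, draw an independent uniform *secret word* $z(i_1,\dots,i_{k-1})\in[K]^\ell$. Its $i$-th letter is *due* at the last epoch that begins with $(i_1,\dots,i_{k-1},i)$.

We read the index $a_k$ of a leaf as a guess of $z(i_1,\dots,i_{k-1})$. Let $i_k^*$ be the first position at which this guess is wrong, or $\ell+1$ if there is none. For a leaf of epoch $h$, the letters of this word that are due before $h$ are exactly those in positions less than $i_k$.

Each epoch has exactly one *perfect* leaf, whose guesses are all right. Choosing the secret word at every max node shows that
$$\text{value of the skeleton}\ \ge\ \text{sum of the values of the $M$ perfect leaves}. \tag{3}$$

**Proposition 7.** *For large $n$, there is an unweighted hierarchy with three levels and at most $n$ leaves on which every deterministic non-clairvoyant algorithm with $s=\lceil\ln n\rceil$ processors has ratio at least $(1-o(1))\frac{\ln^2n}{240\ln\ln n}$.*

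**Proof.** *The hierarchy.* Take the skeleton with
$$d=2,\qquad\ell=\Big\lfloor\tfrac12\sqrt{\ln n}\Big\rfloor,\qquad K=sML,\qquad\text{where }L=\Big\lfloor\frac{\ln n}{6\ln\ln n}\Big\rfloor .$$
Replace each leaf of epoch $h$ by a sum of $4^{M-h}$ disjoint sets. Each set is a maximum over $K^L$ jobs, indexed by the words of $[K]^L$. A job inherits the epoch and the guesses of its skeleton leaf. Since $K\le\ln^3n$, the number of jobs is at most
$$MK^{2\ell}\cdot4^M\cdot K^L\le n^{o(1)}\cdot n^{0.35}\cdot n^{1/2}\le n.$$

*The run.* For each epoch $h$, draw a further independent uniform word $y^h\in[K]^L$. The index of a job of epoch $h$ within its set is its guess of $y^h$.

We say that a skeleton letter due at epoch $h$ is *disclosed* at time $4^h$. The $r$-th letter of $y^h$ is disclosed at time $t_{h,r}=4^h(r/L)^2$, and we put $t_{h,0}=0$. For a job $j$ of epoch $h$, let $D_j$ be the minimum of $4^h$ and the disclosure times of the letters that $j$ guesses wrongly.

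Run the algorithm, announcing the completion of each job $j$ at time $D_j$. Its allocation $x(t)$ depends only on the letters disclosed by time $t$.

*The jobs.* Consider a job $j$ of epoch $h$, with indices $(i_1,i_2)$. Let $r\le L+1$ be the first wrong position of its guess of $y^h$, with $r=L+1$ if there is none. Define $b_j$ as follows.

- If $j$ guesses rightly letter $i_1$ of $z()$ or letter $i_2$ of $z(i_1)$, let $b_j=D_j$.
- Otherwise, let $b_j=\min(D_j,t_{h,r-1})$.

Let $\eta=1/(nK)$. The job has a first phase with $\Gamma(\rho)=\rho+\eta$ and work $\int_0^{b_j}(x_j(t)+\eta)\,dt$. It then has a sequential phase of work $D_j-b_j$. Empty phases are omitted.

Since $\eta>0$, the first phase ends exactly at time $b_j$. The algorithm therefore produces the run above on this instance. By (3), applied with the right guess of $y^h$ in each set, its cost is at least $M4^M$.

*The reference schedule.* On one processor, run the first phases one at a time, by increasing epoch. Let $P_h$ be the total work of the first phases of epochs at most $h$. A job of epoch $h$ has $O_j\le P_h+D_j-b_j$, so
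$$F(O)\le\sum_h4^{M-h}P_h+F(D-b). \tag{4}$$

We first bound the expectation of $P_h$. Fix a job $j$ of epoch $h$ and a time $t<4^h$. If $t<b_j$, then $j$ guesses rightly at least one of three letters: letter $i_1$ of $z()$, letter $i_2$ of $z(i_1)$, or the first letter of $y^h$ disclosed after $t$. None of the three is disclosed by time $t$, so they are independent of $x(t)$. Hence
$$\mathbb E\big[x_j(t)\mathbf 1_{t<b_j}\big]\le\frac3K\,\mathbb E[x_j(t)].$$
For $t\ge4^h$ the left-hand side is zero. Summing over the jobs of epochs at most $h$ and integrating over $[0,4^h]$ gives
$$\mathbb E[P_h]\le\Big(\frac{3s}K+n\eta\Big)4^h\le\frac{4s}K\,4^h .$$
The sum in (4) thus has expectation at most $4\cdot4^M/L$.

We now bound $F(D-b)$. A job of epoch $h$ has $\sqrt{D_j}-\sqrt{b_j}\le2^h/L$, and so $D_j-b_j\le2\sqrt{D_j}\,2^h/L$. Put $\sigma=2\cdot4^M/L$. Suppose that a skeleton leaf of epoch $h$ guesses wrongly a letter due at an epoch $h'\le h$. Its jobs then have $D_j\le4^{h'}$, so its value at $D-b$ is at most $\sigma2^{h'-h}$. Fix $a_1$, and split the sum over $i_1$ into three parts.

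- The terms with $i_1<i_1^*$ are zero.
- In the term $i_1=i_1^*$, fix any $a_2$. The leaves with $i_2<i_2^*$ have value zero, and the others have value at most $\sigma2^{i_2^*-i_2}$. This term is at most $2\sigma$.
- Let letter $i_1^*$ of $z()$ be due at epoch $h'$. The terms with $i_1>i_1^*$ involve only epochs $h>h'$. Their total is at most $\sum_{h>h'}\sigma2^{h'-h}\le\sigma$.

So $F(D-b)\le6\cdot4^M/L$. By (4), some choice of the secret words has $F(O)\le10\cdot4^M/L$. The ratio on that instance is at least $ML/10$. ∎

## 5 Weighted Nested Sets Scheduling

### 5.1 GRAD Algorithm

With weights the spread is unbounded, and we use the tree itself. Consider a hierarchy with at most $n$ leaves and at most $d$ levels. Set
$$q=1+\frac{\ln n}d,\qquad p=q+1.$$
Let $\Phi_v$ be the value of node $v$ when every maximum is replaced by an $\ell_p$ norm, and let $\Phi$ be the value of the root. By induction, this replacement multiplies the value of a node with $m$ leaves below it by a factor between $1$ and $m^{1/p}$. Hence
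$$F\le\Phi\le e^dF. \tag{5}$$

Let $\phi_v(t)$ be the value of $\Phi_v$ at the vector $(\min(C_j,t))_j$. The scheduler knows this number at time $t$. On $(0,\infty)$, the function $\phi_v$ is positive, bounded, continuous, non-decreasing and piecewise smooth.

For a child $u$ of a max node $v$, put $\pi_u=(\phi_u/\phi_v)^q$. Summing over the children of $v$, we have
$$\phi_v'=\sum_u\pi_u\phi_u'\qquad\text{and}\qquad\sum_u\pi_u(t)\,\Phi_u(O)\le\Phi_v(O). \tag{6}$$
The second relation is Hölder's inequality, since $\sum_u\pi_u^{p/q}=1$.

The *slope* of a leaf is zero once its job is complete. Before that, it is the weight of the leaf times the product of the factors $\pi_u$ on its path from the root. By the chain rule, the slopes add up to $\phi_{\rm root}'$.

**GRAD divides the processor among the leaves in proportion to their slopes.** Each job receives the shares of its leaves.

### 5.2 Competitiveness of GRAD

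The slope of a leaf may rise and fall many times. We first analyse proportional sharing under arbitrary changes of weight.

A *request* $r$ consists of a job $j_r$, an interval $I_r\subseteq(0,C_{j_r})$ and a weight $\omega_r>0$. Consider a family of requests in which only finitely many intervals meet any compact subset of $(0,\infty)$. Let $\Omega_j(t)$ be the total weight of the requests for $j$ whose interval contains $t$, and let $\Omega=\sum_j\Omega_j$.

**Lemma 8.** *Let $\kappa\ge1$. Suppose that $\int\Omega<\infty$, and that $x_j\ge\Omega_j/(\kappa\Omega)$ for all $j$ whenever $\Omega>0$. Then*
$$\int_0^\infty\Omega(t)\,dt\ \le\ 9\sqrt\kappa\,\sum_r\omega_r\sqrt{O_{j_r}|I_r|}.$$

**Proof.** Call $r$ *ripe* at time $t\in I_r$ if $t-\inf I_r\ge16\kappa O_{j_r}$ and $t\notin E_{j_r}$. By Lemma 3(a), the part of $I_r$ where $r$ is not ripe has measure at most
$$\min(|I_r|,17\kappa O_{j_r})\le\sqrt{17\kappa O_{j_r}|I_r|}.$$
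Let $R(t)$ be the total weight of the ripe requests. Since $2\sqrt{17}<9$, it is enough to show that $\int R\le\frac12\int\Omega$.

Fix $\theta>0$. Let $J$ be a connected component of $\{\Omega>\theta/4\}$, and let $a=\inf J$. Take $t\in J$ with $\Omega(t)>\theta$, and split the requests containing $t$ into two groups.

- Those with $\inf I_r<a$ all contain $[a-\varepsilon,a]$ for some $\varepsilon>0$. By maximality of $J$, this interval has a point where $\Omega\le\theta/4$. Their total weight is therefore at most $\theta/4$.
- Any other request that is ripe at $t$ has $O_{j_r}\le|J|/(16\kappa)$.

It follows that
$$\frac{R(t)}{\Omega(t)}\le\frac14+\kappa\sum_jx_j(t),$$
where the sum is over the unfinished jobs with $O_j\le|J|/(16\kappa)$ and $t\notin E_j$. By Lemma 3(b), the integral of the last term over $J$ is at most $|J|/16$. Summing over the components $J$ gives
$$\int_{\{\Omega>\theta\}}\frac R\Omega\,dt\ \le\ \frac14\big|\{\Omega>\theta\}\big|+\frac1{16}\big|\{\Omega>\theta/4\}\big| .$$
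Integrating over $\theta>0$ yields $\int R\le\frac14\int\Omega+\frac14\int\Omega$. ∎

We now cut the run of GRAD into requests. For each node $v$, let $k_v(t)=\lfloor q\ln\phi_v(t)\rfloor$. This function is non-decreasing, so its level sets are intervals. For a child $u$ of a max node $v$,
$$e^{-1}\pi_u\le e^{k_u-k_v}\le e\,\pi_u. \tag{7}$$
For an interval $I\subseteq(0,\infty)$, write $\Delta_v(I)=\int_I\phi_v'$.

**Lemma 9.** *Let $v$ be a node, $I\subseteq(0,\infty)$ an interval, and $I_k=I\cap\{k_v=k\}$. Then*
$$\sum_k\sqrt{\Delta_v(I_k)}\le5\sqrt{q\,\Delta_v(I)}.$$

**Proof.** Write $\Delta=\Delta_v(I)$, and let $k^*$ be the largest index with $I_{k^*}\ne\emptyset$. Group the smaller indices, going downwards, into blocks $B_1,B_2,\dots$ of $N=\lceil q\rceil\le2q$ consecutive integers. Let $G_i=\sum_{k\in B_i}\Delta_v(I_k)$.

We claim that $G_i\le e^{1-i}\Delta$. This is clear if $i=1$ or $G_i=0$. Otherwise, during $I$ the function $\phi_v$ crosses the whole range of values corresponding to $B_1$. That range therefore has length at most $\Delta$. The range corresponding to $B_i$ is obtained from it by scaling by $e^{-(i-1)N/q}\le e^{1-i}$, which proves the claim.

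By the Cauchy–Schwarz inequality in each block, the sum is at most
$$\sqrt\Delta+\sum_{i\ge1}\sqrt{NG_i}\le\Big(1+\frac{\sqrt{2q}}{1-e^{-1/2}}\Big)\sqrt\Delta\le5\sqrt{q\Delta}.\qquad∎$$

The *requests of a node* are defined from the leaves upwards.

- A leaf with job $j$ and weight $w$ has the single request $(j,(0,C_j),w)$.
- A sum node has all the requests of its children.
- At a max node $v$, each request of each child $u$ is cut into its nonempty intersections with the intervals $\{k_v=k,\ k_u=m\}$. The weight of such a piece is the original weight times $e^{m-k}$.

For an interval $I$, let
$$S_v(I)=\sum_{\text{requests $r$ of }v}\omega_r\sqrt{O_{j_r}\,|I_r\cap I|}.$$
The next lemma is stated for all intervals so that it can pass from one level to the next.

**Lemma 10.** *If the subtree of $v$ has at most $i$ levels, then for every interval $I\subseteq(0,\infty)$,*
$$S_v(I)^2\le(370\,q)^i\,\Phi_v(O)\,\Delta_v(I).$$

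**Proof.** We use induction on the tree. At a leaf, $S_v(I)^2=\Phi_v(O)\Delta_v(I)$. At a sum node, $S_v$, $\Phi_v$ and $\Delta_v$ are sums over the children, and the Cauchy–Schwarz inequality concludes.

Let $v$ be a max node. Put $A=(370q)^{i-1}$, $I_k=I\cap\{k_v=k\}$ and $I_{k,u,m}=I_k\cap\{k_u=m\}$. The sums below run over nonempty intervals only. The induction hypothesis and the Cauchy–Schwarz inequality give
$$S_v(I)=\sum_k\sum_{u,m}e^{m-k}S_u(I_{k,u,m})\le\sum_k\sqrt{A\,X_kY_k},$$
where
$$X_k=\sum_{u,m}e^{m-k}\Phi_u(O),\qquad Y_k=\sum_{u,m}e^{m-k}\Delta_u(I_{k,u,m}).$$
By (7) and the first part of (6), $Y_k\le e\,\Delta_v(I_k)$.

To bound $X_k$, choose $t\in I_k$ at which every $k_u$ takes its largest value on $I_k$. Such a time exists because these finitely many functions are integer-valued, non-decreasing and bounded above. Summing a geometric series and using (7), we get for each child $u$
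$$\sum_me^{m-k}\le2e^{k_u(t)-k}\le2e\,\pi_u(t).$$
The second part of (6) then gives $X_k\le2e\,\Phi_v(O)$.

With Lemma 9, we obtain $S_v(I)^2\le50e^2q\,A\,\Phi_v(O)\Delta_v(I)$. Finally, $50e^2<370$. ∎

**Proposition 11.** *GRAD is $81\,(370\,e^5q)^d$-competitive.*

**Proof.** Take the requests of the root. Each $k_v$ has finitely many jumps on any compact subset of $(0,\infty)$, so only finitely many requests meet such a set.

At any time $0<t<C_j$, each leaf carrying $j$ has exactly one request containing $t$. By (7), its weight is within a factor $e^d$ of the slope of the leaf. Therefore
$$e^{-d}\Phi(C)\le\int\Omega\le e^d\Phi(C),$$
and Lemma 8 applies with $\kappa=e^{2d}$. Together with Lemma 10 for $I=(0,\infty)$, it gives
$$e^{-d}\Phi(C)\le9e^d\sqrt{(370q)^d\,\Phi(O)\,\Phi(C)}.$$
Hence $\Phi(C)\le81(370e^4q)^d\Phi(O)$, and (5) concludes. ∎

### 5.3 GRAD is optimal up to a constant factor per level

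Weights allow each epoch of the skeleton to be played on its own time scale. Within an epoch, the algorithm faces identical jobs and cannot tell which of them will matter later. The reference schedule runs those first.

**Proposition 12.** *Let $(\ell4^\ell)^d\le n$. There is a weighted hierarchy with $d$ levels and at most $n$ leaves on which every randomized non-clairvoyant algorithm has ratio at least $\frac13(\ell/3)^d$, even on fully parallel jobs.*

**Proof.** *The instance.* Take the skeleton of Section 4.3 with $K=4$ and one job per leaf. Let $B=nM$, and give weight $B^{-h}$ to the leaves of epoch $h$. This hierarchy does not depend on the secret words.

A job of epoch $h$ is a *candidate* if all its guesses of letters due before $h$ are right. Equivalently, $i_k\le i_k^*$ for all $k$. The number $N_h$ of candidates of epoch $h$ does not depend on the secret words. Each candidate has work $B^h/N_h$, and every other job of epoch $h$ has work $B^{h-1}$. All jobs are fully parallel.

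*The cost of the algorithm.* Fix a deterministic algorithm and an epoch $h$. Condition on the letters due before $h$. They determine the works of all the jobs of epochs at most $h$. Every later job has work at least $B^h$, so it cannot complete before time $B^h$. The schedule on $[0,B^h)$ is therefore determined, and so are the numbers $\min(C_j,B^h)$.

The $r$-th candidate of epoch $h$ to complete does so no earlier than $rB^h/N_h$. The average of $\min(C_j,B^h)$ over these candidates is thus at least $B^h/2$. Under the conditioning, the perfect leaf is uniformly distributed among the candidates. Its expected value, weight included, is at least $1/2$. By (3),
$$\mathbb E[F(C)]\ge M/2=\ell^d/2. \tag{8}$$

*The reference schedule.* Now fix the secret words. Call $\sum_k(i_k^*-i_k)$ the *lead* of a candidate. Run the jobs one at a time, by increasing epoch. Within an epoch, run the non-candidates first, and then the candidates by decreasing lead. The candidates of epoch $h$ start by time $nB^{h-1}$.

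For a uniformly chosen candidate of epoch $h$, the numbers $i_k^*-i_k$ are independent. Each is at least $r$ with probability at most $4^{-r}$, so
$$\mathbb E\big[2^{\,i_k^*-i_k}\big]\le1+\sum_{r\ge1}2^{r-1}4^{-r}=\tfrac32 .$$
By Markov's inequality, the fraction of the candidates with lead at least $r$ is at most $(3/2)^d2^{-r}$.

Put $\psi_k=2^{\,i_k-i_k^*}$ if $i_k\le i_k^*$, and $\psi_k=0$ otherwise. Every job of epoch $h$, candidate or not, then satisfies
$$B^{-h}O_j\le\frac nB+\Big(\frac32\Big)^d\prod_{k=1}^d\psi_k .$$
The factor $\psi_k$ depends only on $(a_1,i_1,\dots,a_k,i_k)$, and $\sum_{i_k}\psi_k\le2$ whatever the preceding indices are. Evaluating the skeleton from the inside out, its value on the products $\prod_k\psi_k$ is at most $2^d$. Hence, for all secret words,
$$F(O)\le\frac{Mn}B+3^d=1+3^d\le\tfrac43\,3^d. \tag{9}$$

Averaging (8) over the random choices of an algorithm, as in Yao's principle [15], gives an instance on which its expected cost is at least $\ell^d/2$. By (9), its ratio is at least $\frac38(\ell/3)^d$. ∎

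It remains to choose the parameters in Theorem 2. Part 2 is trivial if $d>\frac12\ln n$. Otherwise take $\ell=\lfloor\frac{\ln n}{2d}\rfloor\ge\frac{\ln n}{4d}$, which is allowed because $\ell4^\ell\le e^{2\ell}$.

Part 3 is trivial if $n<3^{14}$. Otherwise take $\ell=9$ and $d=\lfloor\frac1{14}\log_3n\rfloor$, which is allowed because $9\cdot4^9<3^{14}$. The ratio is then at least $3^{d-1}\ge n^{1/14}/9$.
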